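# Monotone greedy region merging segments large functional images above a contrast threshold that does not depend on the number of frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy region merging repeatedly joins the two most similar adjacent regions of an image. Its first decisions compare single voxels and are never revised. The guarantees given for HiSET, a local-then-global merging procedure for dynamic image sequences, require all these decisions to be correct.

We analyse the procedure when they are not. We use the Euclidean (single-block) test statistic, the nearest-neighbor grid, and the correction by which HiSET keeps its dissimilarities monotone. The noise is independent standard Gaussian. The number n of frames and the curves of the K tissues are fixed, and the number N of voxels tends to infinity.

Suppose that the distances between tissue curves lie in [Δ, κΔ], that each tissue fills a fraction at least π of the image, and that the tissue boundary has at most N^{1−γ} edges for some γ > 0. We prove that there is a constant Δ₀, **independent of n**, above which the procedure finds K and misclassifies at most N^{o(1)} voxels per boundary edge, with probability tending to one. The two stopping thresholds depend only on the grid. The error bound is optimal in the worst case up to the factor N^{o(1)}, whereas procedures that ignore voxel positions misclassify a positive fraction of the image. The result is asymptotic and gives no practical bound on how large N must be.

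## 1 Introduction

### 1.1 Medical context

Dynamic contrast enhanced (DCE) imaging records a time curve at every voxel after the injection of a contrast agent. A single curve is too noisy for perfusion analysis, so curves are averaged over regions, and these regions must not mix tissues.

Liu [2017] builds the regions by hierarchical clustering, in a procedure called HiSET. A *local* step merges adjacent clusters. A *global* step then merges clusters wherever they lie.

### 1.2 Issues in the analysis of region merging

The theory in Liu [2017] and Liu et al. [2019] concerns exact recovery, in a regime where individual voxels can already be compared reliably. Both texts remark that their theorems do not explain the benefit of having two steps.

Segmentation is needed most outside that regime. Let two tissue curves in ℝⁿ be at a fixed distance Δ. The statistic comparing two voxels has law χ²ₙ within a tissue and noncentral law χ²ₙ(Δ²/2) across the boundary. These laws become indistinguishable as n grows, so early merges across the boundary are to be expected.

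The question is whether these mistakes spread. A cluster born in one tissue could invade another by absorbing small clusters one after the other. Each absorption would also move its average curve and make further mistakes easier. Moreover, every cluster has been selected by the noise, so tests calibrated for fixed regions do not apply.

### 1.3 Statistical core of this paper

We prove that the mistakes stay few. The setting is Gaussian noise, the Euclidean statistic, fixed n and N → ∞, with comparable distances between tissue curves.

- Above a contrast Δ₀ that does not depend on n, the local step mixes tissues on at most N^{o(1)} voxels per boundary edge (Theorem 1).
- If the tissues have macroscopic volumes and the boundary is polynomially smaller than the image, the global step then finds their number and keeps this error bound (Theorem 2).
- Without spatial information, the error is of order N (Proposition 1).

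The local step is therefore what makes the procedure consistent at bounded contrast. The admissible signal per frame, Δ₀²/n, is arbitrarily small.

The key is a detail of Liu [2017, §3.3.4]. Dissimilarities there are corrected so that they never decrease, in order to obtain a proper hierarchy. We show that this correction also limits the speed at which one region can invade another.

### 1.4 Reading guide

Section 2 reviews earlier work. Section 3 defines the model and the procedure. Section 4 states the results and Section 5 proves them.

## 2 Previous state of the art

### 2.1 Greedy merging

Best-merge region growing with the criterion of Ward [1963] goes back to Beaulieu and Goldberg [1989]; see also Tilton et al. [2012]. Koepfler et al. [1994] and He et al. [2024] prove deterministic properties of partitions obtained by region merging. Randriamihamison et al. [2021] study the reversals that a contiguity constraint creates in Ward's hierarchy.

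The closest statistical result is that of Liu et al. [2019, Theorem 2]. Their bound is informative when the squared separation is at least of order max(√n, log N). Nock and Nielsen [2004] analyse a merging predicate under an assumption on the order of the tests. Fryzlewicz [2018] treats a bottom-up method for one-dimensional signals. Without a spatial constraint, Borysov et al. [2014] study hierarchical clustering in growing dimension, and Großwendt et al. [2019] analyse Ward's method on well-separated data and on the line.

We know of no earlier consistency theorem for best-merge region growing, started from single voxels, at bounded contrast in dimension two or more.

### 2.2 Other segmentation methods

Estimators based on penalized likelihood or on prescribed families of regions have guarantees at low contrast [Korostelev and Tsybakov, 1993; Fan and Guan, 2018; Padilla et al., 2021]. We do not improve their rates. Our subject is the greedy procedure itself.

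### 2.3 Borrowed ideas

The uniform bounds over connected sets are standard for greedy lattice animals [Cox et al., 1993]. Cutting time into intervals so short that the active sites are sparse is the idea of Harris [1972]. The restriction property in Lemma 1 is a form of the locality of linkage algorithms [Ackerman and Ben-David, 2011].

## 3 Model and procedure

### 3.1 Statistical model and objective

Let 𝒳 = {1,…,S}^d, with d ≥ 2 and N = S^d, be the nearest-neighbor grid with its graph distance.

**Assumption 1** *We observe Y_x = μ_{z(x)} + ε_x ∈ ℝⁿ for x ∈ 𝒳. The ε_x are independent 𝒩(0, Idₙ), and the label map z takes all the values 1,…,K, with K ≥ 2.*

**Assumption 2** *For all k ≠ l, Δ ≤ ‖μ_k − μ_l‖ ≤ κΔ.*

The numbers d, n, K and the curves are fixed, while z may depend on N. A tissue {z = l} may have any shape and may be disconnected. We denote by ∂ the set of edges whose ends have different labels.

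The error of a partition into K clusters is the number of misclassified voxels under the best matching of clusters with tissues.

### 3.2 Dissimilarity measure

Let A and B be disjoint sets of sizes a and b, with average curves Ȳ_A and Ȳ_B. Define their *cost* by

$$D(A,B)=w\,\|\bar Y_A-\bar Y_B\|^2,\qquad w=\frac{ab}{a+b}\in\Big[\tfrac12\min(a,b),\ \min(a,b)\Big].$$

This is the squared norm of the normalized difference in Liu [2017, (3.13)]. When the equivalence test uses this single statistic, its p-value is an increasing function of D. We may therefore work with D.

### 3.3 Local and global clustering

**Local step.** Start from singletons. Two adjacent clusters carry a *link* λ, initially equal to D. Merge the pair A, B with the smallest link. For each neighbor E of A∪B, set

$$\lambda(A\cup B,E)=\max\big\{\min\{\lambda(A,E),\lambda(B,E)\},\ D(A\cup B,E)\big\},\tag{1}$$

where a missing link counts as +∞. This is the correction (3.56) of Liu [2017]. Stop when no link is at most T.

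**Global step.** Starting from the resulting partition, repeatedly merge the pair with the smallest cost D, adjacent or not. Stop when no cost is at most 4C₁N, where

$$C_1=10+4\log(2ed).$$

The correction would have no effect in this step, because Ward's criterion is reducible when all pairs are admissible.

We allow any local threshold such that

$$\log^2N\le T\le \exp\big((\log N)^{1/3}\big).\tag{2}$$

## 4 Theoretical properties

**Theorem 1 - Local clustering -** *There is Δ₀ = Δ₀(d,K,κ) with the following property. Under Assumptions 1 and 2, let Δ ≥ Δ₀ and let T satisfy (2). With probability tending to one, uniformly in z, the partition produced by the local step satisfies:*

1. *every cluster has at least c_∗T voxels, where c_∗ > 0 depends only on d, κ and Δ;*
2. *there is a set Z with |Z| ≤ |∂| exp(3d log²T) such that every x ∉ Z lies in a cluster whose average curve is within Δ/10 of μ_{z(x)}.*

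In particular, voxels outside Z that share a cluster belong to the same tissue.

**Theorem 2 - Two-step segmentation -** *Fix π, γ > 0. There is Δ₀ = Δ₀(d,K,κ,π) with the following property. Under Assumptions 1 and 2, let Δ ≥ Δ₀ and let T satisfy (2). Suppose that every tissue has at least πN voxels and that |∂| ≤ N^{1−γ}. With probability tending to one, uniformly in z, the procedure returns exactly K clusters and its error is at most*

$$|\partial|\exp(3d\log^2T).$$

For T = log²N, the factor is exp(12d (log log N)²).

**Proposition 1 - Lower bounds -** *Let K = 2 and let S be even. There is c = c(Δ,d) > 0 such that the following holds for procedures returning two clusters, even if they know μ₁ and μ₂.*

1. *Suppose that the procedure is equivariant under permutations of the voxels, as is the global step run alone down to two clusters. On the image made of two equal half-spaces, its error is at least cN with probability tending to one.*
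2. *For any procedure, there are images with tissues of size at least N/3 and |∂| ≤ dN^{1−1/d} on which its error is at least c|∂| with probability tending to one.*

The proof of Theorem 1 controls a feedback loop. Wrongly absorbed voxels move the averages of large clusters, and displaced clusters absorb more voxels wrongly. A convex potential bounds the displaced mass by a constant times the wrongly absorbed mass (Lemma 6). Rule (1) bounds the mass wrongly absorbed in a short interval by a small fraction of the affected mass (Lemmas 3 and 7). Hence the loop cannot run away within one interval.

## 5 Proofs

Constants C and c depend only on d, K and κ. Constants C_∗ may also depend on n, Δ and π. We take Δ₀ large enough for finitely many inequalities of the form Δ ≥ C, and also πΔ² ≥ C in Section 5.5. We then take N large.

We use two standard bounds. At most (2ed)^s connected sets of size at most s contain a given voxel. Also, P(χ²_j > u) ≤ 2^{j/2}e^{−u/4}.

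### 5.1 The effect of the correction

The *level* of a local merge is the value of its link. The partition at level t is the one obtained after all merges of level at most t. A *node* is a set that is a cluster at some time of the local step.

Consider an edge xy joining two clusters at level t. Let h_{xy}(t) be the largest value of D(A,B) over the nodes A ∋ x and B ∋ y that have so far been clusters at the same time.

**Lemma 1 - Edge values -** *Almost surely:*

1. *each link is the minimum of h over the edges joining the two clusters;*
2. *levels increase strictly, and a merge of level t has cost at most t;*
3. *if U is a union of clusters at level t, the merges inside U up to level t, and their levels, are those of the local step run on U alone.*

*Proof of Lemma 1:* The first claim follows from (1) by induction, since maximum distributes over minimum. It implies that a link is at least the current cost of the pair.

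Distinct links are costs of distinct pairs of sets, so they are almost surely distinct. A new link is at least one of the links that it replaces. This gives the second claim.

The value of an edge inside U depends only on the merges inside U. Each such merge uses the smallest link inside U, and at level t all remaining links exceed t. This gives the third claim. □

**Lemma 2 - Sparse sets -** *There is C₃ = C₃(d) with the following property. Let s ≥ 1 and q ≤ (C₃s)^{−2d}. Let 𝒟 ⊂ 𝒳 be a random set such that P(x₁,…,x_k ∈ 𝒟) ≤ q^k whenever the x_i are at mutual distances greater than 2s. Then, with probability at least 1 − 2N^{−2}, every connected set U has at most*

$$(6s+1)^d\big(q^{1/(2d)}|U|+\log N\big)$$

*voxels within distance s of 𝒟.*

*Proof of Lemma 2:* Among the points of 𝒟 within distance s of U, choose a maximal family at mutual distances greater than 2s. Let k be its size. Every voxel to be counted is within distance 3s of this family, so there are at most k(6s+1)^d of them.

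Put r = q^{−1/(2d)} ≥ C₃s, and suppose that k ≥ max(|U|/r, log N). Order the k points along a walk around a spanning tree of U. The sum of their successive distances is at most 2|U| + 2sk ≤ 4rk. The number of such sequences is at most

$$N\,2^{dk}\binom{\lfloor4rk\rfloor+dk}{dk}\le N(C'r)^{dk},$$

with C′ an absolute constant. The probability that one of them lies in 𝒟 is at most N(C′^d√q)^k. This is at most Ne^{−3k} if C₃ is large. Sum over k ≥ log N. □

**Lemma 3 - Small clusters are rarely about to merge -** *Fix an integer s ≥ 1, a level t ≤ T and ω > 0. Let 𝒜 be the set of voxels whose cluster at level t has size at most s and has an outgoing edge with h(t) ≤ t + ω. If x₁,…,x_k are at mutual distances greater than 2s, then*

$$P(x_1,\dots,x_k\in\mathcal A)\le\big(4d\,s^{3/2}(2ed)^s\sqrt\omega\big)^k .$$

*Proof of Lemma 3:* Fix connected sets B_i ∋ x_i of size at most s. There are at most (2ed)^{sk} choices, and the B_i are disjoint and non-adjacent.

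Run the local step separately on each B_i and on the complement of their union. For an edge xy leaving B_i, let h̃_{xy} be the largest cost between the clusters of x and of y in these separate runs, taken at a common level at most t. If all the B_i are clusters at level t of the true run, Lemma 1 gives h̃_{xy} = h_{xy}(t) > t.

Condition on the data outside the B_i and on the centered data Y_x − Ȳ_{B_i}, x ∈ B_i. This determines all the separate runs, since costs are invariant under translation. The averages Ȳ_{B_i} remain independent Gaussian vectors with covariance Idₙ/|B_i|.

As a function of u = Ȳ_{B_i}, the value h̃_{xy} is a maximum of finitely many functions w‖u − v‖², with w ≥ 1/2. Fix all coordinates of u but the first. We obtain a function f of one variable such that f(u₁) − u₁²/2 is convex.

On either side of its minimizer, f increases by at least δ²/2 over a distance δ. Hence {t < f ≤ t + ω} has length at most 2√(2ω), and probability at most 2√(sω). At most 2ds edges leave B_i. A union bound over these edges, and independence over i, conclude the proof. □

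Since edge values never decrease, a cluster with no outgoing edge of value at most t + ω cannot merge before level t + ω is passed. This is where rule (1) is essential.

### 5.2 Control of the noise

Translate the data so that μ₁ = 0. Let P be the orthogonal projection onto the span V of the curves, and write

$$\xi_x=P\varepsilon_x,\qquad y_A=P\bar Y_A,\qquad \theta_A=\frac1a\sum_{x\in A}\mu_{z(x)}.$$

Call a set *solid* if it is a disjoint union of connected sets of size at least log N. Since dim V ≤ K, a union bound over connected sets shows that, with probability tending to one,

$$\sum_{x\in U}\|\xi_x\|^2\le C|U|\qquad\text{for every solid }U.\tag{3}$$

In particular, ‖y_U − θ_U‖ ≤ C for solid U.

Let s ≥ n be a power of two. Call a connected set U *s-noisy* if |U| ≤ s and |U|‖ε̄_U‖² > C₁s. Let 𝒟_s be the union of the s-noisy sets. By the choice of C₁, a given voxel belongs to 𝒟_s with probability at most e^{−2s}. These events are independent for voxels at mutual distances greater than 2s.

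If a connected set U is not s′-noisy for any power of two s′ ≥ s, then

$$|U|\,\|\bar\varepsilon_U\|^2\le 2C_1\max(|U|,s).\tag{4}$$

With probability tending to one, 𝒟_s is empty for every s ≥ log N. Then (4) holds for every connected U with s replaced by log N, and

$$\|\bar\varepsilon_U\|^2\le2C_1\qquad\text{for every solid }U.\tag{5}$$

We work on these events from now on.

### 5.3 A convex potential

Fix two radii,

$$\eta=\frac{\Delta}{16\kappa},\qquad \rho=\frac{\Delta}{10^{6}\kappa^{3}}.$$

The *r-ball of l* is the closed ball of radius r around μ_l in V. A set A is said to be *in* this ball if y_A is.

Let f_l(v) = ⟨v, μ_l⟩ − ‖μ_l‖²/2. Let g be the convolution, on V, of max_l f_l with a fixed smooth symmetric probability density rescaled to the ball of radius η. The function g has the following properties:

- g is convex, and g ≥ f_l for every l;
- g = f_l on the η-ball of l, because f_l is the largest of the f_k within distance Δ/2 of μ_l;
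- ‖∇g‖ ≤ κΔ and ‖∇²g‖ ≤ C;
- g(v) ≤ max_l f_l(v) + κΔη ≤ ‖v‖²/2 + Δ²/16.

Define

$$\Phi(A)=\sum_{x\in A}f_{z(x)}(PY_x)-a\,g(y_A).$$

If A lies in tissue l and is in the η-ball of l, then Φ(A) = 0. For disjoint A and B,

$$0\le\Phi(A\cup B)-\Phi(A)-\Phi(B)=a\,g(y_A)+b\,g(y_B)-(a+b)g(y_{A\cup B})\le C\,D(A,B).\tag{6}$$

This difference vanishes when A and B are in the same η-ball.

**Lemma 4 - Displaced clusters carry potential -** *If A is solid and is in no ρ-ball, then Φ(A) ≥ cΔ²a.*

*Proof of Lemma 4:* Let p_l be the proportion of tissue l in A. By (3), θ_A is at distance at least ρ/2 from every curve. Hence 1 − max_l p_l ≥ ρ/(2κΔ), and the two most frequent tissues k and l both have proportion at least q = ρ/(2KκΔ). This number q depends only on K and κ.

Using (3), and then convexity, we get

$$\frac{\Phi(A)}a\ge\sum_jp_jg(\mu_j)-g(\theta_A)-C\Delta\ge q\Big[g(\mu_k)+g(\mu_l)-2g\Big(\frac{\mu_k+\mu_l}2\Big)\Big]-C\Delta .$$

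The bracket is at least ‖μ_k − μ_l‖²/4 − Δ²/8 ≥ Δ²/8. The lemma follows for Δ ≥ Δ₀. □

### 5.4 Local clustering

Put L = ⌈T^{d+2}⌉ and call a node *large* if it has at least L voxels. Large nodes are solid. A merge that produces a large node is

- a *birth* if neither part is large,
- an *absorption* if exactly one part is large,
- a *fusion* if both parts are large.

Every local merge has cost at most T. When a large node A merges with any node B, we therefore have

$$\|\bar Y_{A\cup B}-\bar Y_A\|^2=\frac{b\,D(A,B)}{a(a+b)}\le\frac TL=o(1).\tag{7}$$

In a fusion, we also have ‖Ȳ_A − Ȳ_B‖² ≤ 2T/L = o(1).

Let ℒ be the set of voxels within distance 3L of a voxel with a different label. It is the union of the balls of radius 3L − 1 around the ends of the edges in ∂, and |ℒ| ≤ C L^d|∂|. A connected set of size less than 2L that is not contained in ℒ lies, together with its neighbors, in a single tissue.

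A large node is *outer* if it is in no ρ-ball. The absorption of B by the large node A is *wrong* if B ⊄ ℒ and A is not in the η-ball of the tissue of B.

Let O(t) be the union of the outer nodes formed up to level t. Let F(t) be the union of the nodes wrongly absorbed up to level t. The affected set is

$$Z(t)=\mathcal L\cup O(t)\cup F(t).$$

**Lemma 5 - The affected set -**

1. *If x ∉ Z(t), every large node containing x and formed up to level t is in the ρ-ball of z(x).*
2. *Every connected component of Z(t) has at least L voxels.*

*Proof of Lemma 5:* Consider the first large node containing x. If it comes from a birth, it lies in one tissue, and (3) puts it in the ρ-ball of z(x).

If it comes from an absorption, that absorption is not wrong. By (7), the node is within η + o(1) of μ_{z(x)}. It is not outer, since x ∉ O(t), so it is in the ρ-ball of z(x). The same argument applies to each later merge. This proves the first claim.

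The balls forming ℒ and the outer nodes are connected and have at least L voxels. Now let B be wrongly absorbed by A. Then B is adjacent to a voxel of A with the same label as B. By the first claim, that voxel was already affected. The second claim follows by induction over the merges. □

Split F(t) into two parts. Let F₁(t) be the union of the wrongly absorbed nodes B with ‖ξ̄_B‖ > η/2, and let F₂(t) be the union of the others. A node B of the second kind, absorbed by A at level t, satisfies ‖y_A − y_B‖ ≥ η/2. Hence

$$b\le 8t/\eta^2.\tag{8}$$

Define the *gain* of a merge as Φ̃(A∪B) − Φ̃(A) − Φ̃(B), where Φ̃ equals Φ on large nodes and 0 on the other nodes. Let G(t) be the sum of the positive parts of the gains up to level t. For any disjoint large nodes formed by then, the sum of the positive parts of Φ is at most G(t).

**Lemma 6 - No amplification without wrong absorptions -** *There is C₂ = C₂(d,K,κ) ≥ 1 such that, for all t ≤ T,*

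$$|Z(t)|\le C_2\big(|\mathcal L|+|F_2(t)|\big),\qquad G(t)\le C\Delta^2|Z(t)|.$$

*Proof of Lemma 6:* We drop the argument t. Applying Lemma 4 to the maximal outer nodes gives

$$|O|\le CG/\Delta^2.\tag{9}$$

We now bound the gains.

*Births.* A newborn node U ⊄ ℒ lies in one tissue and is in its ρ-ball, so its gain is 0. If U ⊂ ℒ, the inequality g ≥ f₁ bounds the gain by C∑_{x∈U}(Δ² + Δ‖ξ_x‖).

*Absorptions.* Let τ be the tangent affine function of g at y_A. By convexity, the gain is at most

$$\sum_{x\in B}(f_{z(x)}-\tau)(PY_x).$$

If B ⊄ ℒ and the absorption is not wrong, then τ = f_{z(x)} for all x ∈ B, and the gain is nonpositive. Otherwise B ⊂ ℒ ∪ F. Since ‖y_A‖ ≤ CΔ, the gain is then at most C∑_{x∈B}(Δ² + Δ‖ξ_x‖).

*Fusions.* The two averages differ by o(1). By (6), the gain vanishes unless both parts are outer, and it is always at most CT. Every outer node contains a node created by a birth. These newborn nodes are disjoint and have at least L voxels each. Hence there are at most |O|/L fusions of two outer nodes.

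Each voxel enters a large node for the first time only once. Also, Z is solid by Lemma 5. Using Δ‖ξ_x‖ ≤ Δ² + ‖ξ_x‖² and (3), we obtain

$$G\le C\Delta^2(|\mathcal L|+|F|)+C|Z|+CT|O|/L.\tag{10}$$

This gives the bound on G.

For each node B in F₁ we have bη²/4 ≤ ∑_{x∈B}‖ξ_x‖². Therefore (3) gives |F₁| ≤ C|Z|/Δ². Together with (9) and (10), this yields

$$|Z|\le C(|\mathcal L|+|F_2|)+\big(C/\Delta^2+o(1)\big)|Z|.$$

For Δ ≥ Δ₀, the last coefficient is at most 1/2. □

**Lemma 7 - Speed of wrong absorption -** *Let β = 1/(2C₂). There are T₀ ≥ 1 and ω > 0, independent of N and z and with T₀/ω an integer, such that the following holds with probability tending to one.*

*(a) For t ∈ {0, ω, …, T₀ − ω} and t′ = t + ω,*

$$|F_2(t')\setminus F_2(t)|\le\beta|Z(t')|.$$

*(b) For t = 2^jT₀ < T with j ≥ 0, and t′ = min(2t, T),*

$$|F_2(t')\setminus F_2(t)|\le\beta|Z(t')|+(2T+1)^d|Z(t)|.$$

*Proof of Lemma 7:* We prove (b) first, which fixes T₀. Let s be the least power of two that is at least 16t/η². We take T₀ large enough that s ≥ n and s ≤ 32t/η². Note that s ≤ T.

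Let B be a node of F₂ absorbed at a level in (t, t′]. By (8), b ≤ s. The node B and its neighbors lie in one tissue l.

Choose a cluster of the level-t partition contained in B, and an edge xx′ leaving it, with x in the cluster. Since h_{xx′}(t) > t, there are nodes B′ ∋ x and A′ ∋ x′, formed up to level t, such that B′ ⊂ B and D(A′,B′) > t.

Suppose that x′ ∉ Z(t), and that neither A′ nor B′ is s′-noisy for any s′ ≥ s. If A′ is not large, it lies in tissue l. If it is large, Lemma 5 and (3) give ‖θ_{A′} − μ_l‖ ≤ 2ρ. The weight w of the pair is at most min(|A′|, |B′|) ≤ s. By (4),

$$D(A',B')\le3w\big(4\rho^2+\|\bar\varepsilon_{A'}\|^2+\|\bar\varepsilon_{B'}\|^2\big)\le12(\rho^2+C_1)s\le\frac{384(\rho^2+C_1)}{\eta^2}\,t<t.$$

This is a contradiction.

So every voxel of B is within distance s of Z(t), or within distance s′ of 𝒟_{s′} for some power of two s′ ∈ [s, log N). The first possibility accounts for at most (2T+1)^d|Z(t)| voxels.

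For the second, apply Lemma 2 with q = e^{−2s′} to each component U of Z(t′). The number of voxels of U concerned is at most

$$\sum_{s\le s'<\log N}(6s'+1)^d\big(e^{-s'/d}|U|+\log N\big),$$

where the sum runs over powers of two. For T₀ large, Lemma 2 applies and the first terms sum to at most β|U|/2. The other terms sum to O(log^{d+1}N). This is o(|U|), because |U| ≥ L by Lemma 5. Summing over U proves (b).

For (a), let s = ⌈8T₀/η²⌉. A node of F₂ absorbed at a level in (t, t+ω] has size at most s, by (8). It is a union of level-t clusters, each of which takes part in a merge during this interval. Since edge values never decrease, the node is contained in the set 𝒜 of Lemma 3.

Apply Lemma 2 to 𝒜, with q = 4d s^{3/2}(2ed)^s√ω. If ω is small enough and N is large, then |𝒜 ∩ U| ≤ β|U| for every connected U with |U| ≥ L. Sum over the components of Z(t′).

In total, Lemma 2 has been applied to O(log log N) + T₀/ω random sets. The probability that it fails for one of them tends to zero. □

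*Proof of Theorem 1:* We have Z(0) = ℒ, and both ℒ and F₂(t) are contained in Z(t). Lemmas 6 and 7 give |Z(t′)| ≤ 4C₂|Z(t)| in case (a), and |Z(t′)| ≤ T^{d+1}|Z(t)| in case (b).

There are T₀/ω intervals of the first kind and at most 1 + log₂T of the second. Thus Z = Z(T) satisfies

$$|Z|\le C_*|\partial|\,L^d\,T^{(d+1)(1+\log_2T)}=o\big(|\partial|\exp(3d\log^2T)\big).\tag{11}$$

Now let B ≠ 𝒳 be a final cluster. An edge leaving B has value greater than T, and this value is the cost of two nodes A′ and B′ ⊂ B. By (4) with s replaced by log N,

$$T<3\big(\kappa^2\Delta^2b+4C_1\max(b,\log N)\big).$$

Since T ≥ log²N, we get b ≥ c_∗T. This proves the first claim. In particular, all final clusters are solid.

Let x ∉ Z. If its cluster is large, it is in the ρ-ball of z(x) by Lemma 5. Otherwise the cluster lies in one tissue, and it is in that ball by (3). By (5), the component of its average orthogonal to V has norm at most √(2C₁). The second claim follows. □

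### 5.5 Global clustering

*Proof of Theorem 2:* We work on the event of Theorem 1. Every cluster of the global step is solid. By (5), its average has norm at most 2κΔ.

Call such a cluster outer if it is in no ρ-ball. Let O′ be the union of the outer clusters seen so far in the global step, the initial clusters included. Put Z′ = Z ∪ O′.

The positive parts of Φ over the initial clusters sum to at most Ψ₀ = C_∗|Z|. For the large clusters this follows from Lemma 6. Any other cluster either has Φ = 0 or is contained in ℒ, and then the bound used for births applies.

Let Ψ be Ψ₀ plus the sum of the differences (6) over the global merges made so far. Lemma 4, applied to the maximal outer clusters, gives |O′| ≤ C_∗Ψ.

We prove by induction over the merges that

- **(H1)** every x ∉ Z′ lies in a cluster in the ρ-ball of z(x);
- **(H2)** Ψ ≤ C_∗Ψ₀, with the constant given by (13) below.

Both hold initially. By (11), (2) and the bound on |∂|, (H2) implies |Z′| = o(N). Then (H1) shows that there are at least K clusters. Suppose that there are more than K.

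*Step 1: the procedure does not stop.* If a cluster is contained in Z′, its cost with any other cluster is o(N). Otherwise, by (H1), there are two clusters A and B whose voxels outside Z′ all belong to one and the same tissue l. Then w‖θ_A − μ_l‖² ≤ κ²Δ²|Z′|, and likewise for B. By (5) and w ≤ N/4, their cost is at most (2C₁ + o(1))N. In both cases the smallest cost is at most 4C₁N.

*Step 2: a cluster near a tissue curve is not dragged away.* Suppose that the next merge joins B, in the 2ρ-ball of l, with A, not in the η-ball of l. We claim that

$$a<b\qquad\text{and}\qquad\|y_{A\cup B}-y_B\|\le\rho.\tag{12}$$

If another cluster is in the 2ρ-ball of l, its cost with B is at most b(4ρ + 2√(2C₁))² ≤ 25ρ²b. If there is none, (H1) gives b ≥ πN/2. By Step 1, the smallest cost is then at most 8C₁b/π ≤ 25ρ²b.

In both cases

$$\min(a,b)\,\eta^2/8\le D(A,B)\le25\rho^2b.$$

Hence a ≤ 200(ρ/η)²b < b. The displacement of y_B is at most 4κΔa/b ≤ 800κΔρ²/η² ≤ ρ. This proves (12).

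It follows that two clusters in different 2ρ-balls never merge, since (12) would give both a < b and b < a. It also follows that (H1) is preserved. Indeed, after its merge, a cluster from the ρ-ball of l lies in the η-ball of l. So it is either in the ρ-ball of l or outer.

*Step 3: the potential grows by a bounded factor.* Let k₁ be the number of clusters in no ρ-ball, and k₂ the number in no 2ρ-ball. Balls are convex and clusters in different balls do not merge. Hence neither k₁ nor k₂ ever increases.

Consider a merge that increases Ψ. Its two clusters are not in a common η-ball. If both are outer, k₁ decreases. Otherwise one of them, B, is in the ρ-ball of some l. The other is not in the η-ball of l, so by Step 2 it is in no 2ρ-ball. By (12) their union is in the 2ρ-ball of l, so k₂ decreases.

Let k be the value, before the merge, of the count that decreases. The k clusters it counts are outer, so their total size is at most |O′|.

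If k ≥ 4, at least k/2 of them have size at most 2|O′|/k. Their averages lie in a bounded subset of ℝⁿ, so two of these averages are within C_∗k^{−1/n} of each other. The merge actually performed is no more expensive than merging these two. Its cost is therefore at most C_∗|O′|k^{−1−2/n}. If k ≤ 3, the same bound holds because the merge involves an outer cluster.

By (6) and |O′| ≤ C_∗Ψ, the merge multiplies Ψ by at most 1 + C_∗k^{−1−2/n}. Each value of k occurs at most once for each of the two counts. Thus

$$\Psi\le\Psi_0\prod_{k\ge1}\big(1+C_*k^{-1-2/n}\big)^2.\tag{13}$$

The product converges, and its constants do not depend on the one in (H2). This proves (H2) and completes the induction.

*Step 4: the procedure stops at K clusters.* When K clusters remain, (H1) shows that there is one in each ρ-ball. Each contains all the voxels of its tissue outside Z′, so it has size at least πN/2. Every cost is then at least πNΔ²/16 > 4C₁N, and the procedure stops.

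The error is at most |Z′| ≤ C_∗|Z|, and (11) concludes the proof. □

### 5.6 Lower bounds

*Proof of Proposition 1:* In both cases we draw the image using J independent fair binary choices.

For the first claim, group the voxels into J = N/2 fixed pairs, and label each pair (1,2) or (2,1). Every such image is a permutation of the half-space image. By equivariance, the law of the error is the same for all of them.

For the second claim, label the J = S^{d−1} voxels of a middle hyperplane independently. Put tissue 1 on one side of this hyperplane and tissue 2 on the other. Then |∂| ≤ dJ.

Given the data, the choices remain independent. Let q_j be the posterior probability of the less likely option for choice j. The q_j are independent and identically distributed, with mean at least p = P(𝒩(0,1) > Δ/√2). Hence ∑q_j ≥ pJ/2 with probability tending to one.

For either matching of the two output clusters with the tissues, choice j produces an error with conditional probability at least q_j, independently over j. By Hoeffding's inequality, the error is at least pJ/4 with probability tending to one. Both claims follow. □

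## Conclusion

For fixed n and large images, monotone greedy merging does not need its early decisions to be right. Under the assumptions of Theorem 2, a contrast that is independent of N and of n keeps the error within a factor N^{o(1)} of the size of the tissue boundary. The local step provides this consistency. The global step reunites the pieces of each tissue and selects their number.

The result has three limitations.

- It covers the single-block statistic with the thresholds of Section 3.3. It does not cover the multi-resolution p-value or the control function of Liu [2017].
- The interval length ω in Lemma 7 is exponentially small in n, so the proof applies only to extremely large images.
- We have not determined whether Δ₀ can be made arbitrarily small, or whether the theorems hold without the correction (1).
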